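\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\KR}[1]{\|#1\|_{\mathrm{KR}}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

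\begin{document}

\title{Estimating the 1-Wasserstein distance on the square:\\ The empirical rate is not optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the 1-Wasserstein distance between two arbitrary probability measures on the unit square can be estimated from $n$ independent observations of each with expected error $O(n^{-1/2}(\log n)^{1/2-c})$, where $c>0$ is a small absolute constant. The worst-case error of the empirical Wasserstein distance has the Ajtai--Koml\'os--Tusn\'ady order $n^{-1/2}(\log n)^{1/2}$, so this estimator is not minimax rate optimal. On a regular grid of $N=4^L\le n$ pixels, $\log n$ may be replaced by $\log N$ in our bound. The proof transfers dual solutions between statistically indistinguishable transport problems along the dyadic tree. As an application we obtain confidence intervals that are valid uniformly over all pairs of images. The estimator comes from the minimax theorem and we give no efficient algorithm for it. Whether the rate $n^{-1/2}$ is attainable remains open.
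\end{abstract}

\noindent MSC \textit{subject classification} Primary 62G05, 62C20; Secondary 49Q22, 60D05, 62G15

\noindent\textit{Keywords} optimal transport, Wasserstein distance, minimax estimation, optimal matching, regular grids

\section{Introduction}

Optimal transport compares probability measures through the geometry of their ground space, and images are among its main fields of application (Rubner et al., 2000). The Wasserstein distance (WD) of order one between probability measures $r$ and $s$ on $[0,1]^2$ is
\[
W_1(r,s)=\min_\pi\int|x-y|\,d\pi(x,y)=\max_f\int f\,d(r-s),
\]
where $\pi$ ranges over the couplings of $r$ and $s$, and $f$ over the 1-Lipschitz functions. Given $n$ observations from each measure, one usually reports the empirical Wasserstein distance (EWD) $W_1(\hat r_n,\hat s_n)$.

Limit laws for the EWD were found by Sommerfeld and Munk (2018) on finite spaces and by Tameling, Sommerfeld and Munk (2019) on countable spaces. The latter paper is our starting point. It bounds the limit on a pixel grid by means of the dyadic tree, and asks how much drift is left in a corrected microscopy image. It also shows that its summability condition is lost when a grid is refined indefinitely. One would like to know whether the loss of accuracy at high resolution belongs to the statistical problem or to the EWD.

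For the EWD the size of this loss is known:
\begin{equation}\label{eq:akt}
\sup_{r,s}\mean\,|W_1(\hat r_n,\hat s_n)-W_1(r,s)|\asymp\sqrt{\frac{\log n}{n}}.
\end{equation}
The lower bound, attained when $r=s$ is uniform, is due to Ajtai, Koml\'os and Tusn\'ady (1984). For the upper bound for general measures see Talagrand (1992) and Bobkov and Ledoux (2021). Lower bounds for arbitrary estimators were proved by Liang (2019) and Niles-Weed and Rigollet (2022), see also Manole and Niles-Weed (2024) and Kato and Wang (2026). Niles-Weed and Rigollet ask for the remaining logarithmic gaps to be closed. In the plane their lower bound is $n^{-1/2}$, and we know of no earlier upper bound below \eqref{eq:akt}. Testing $r=s$ against a separation in WD is a different problem, for which we refer to Do Ba et al.\ (2011) and Lee et al.\ (2026).

Logarithmic improvements over plug-in estimators are known for the total variation distance (Valiant and Valiant, 2011; Jiao et al., 2018) and for the WD on trees (Wang et al., 2021). These distances are sums of absolute values of linear statistics, and each summand can be approximated by a polynomial. The planar WD has no such representation.

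In this paper we improve \eqref{eq:akt} by a power of $\log n$, without any assumption on the two measures. We show that, under every prior, the WD is nearly determined by the data. To this end we take the dual solutions on the half of the posterior where the WD is large and convert them into almost equally good dual solutions on the other half. The planar cost is spread over about $\log n$ scales, and the slope of a Lipschitz function typically changes little over a small fraction of them. Its increments can therefore be replaced by linear functions of the unknown measures with the same covariance, and the value of such linear responses can be estimated. The main difficulty is that the replacement has to preserve both the Lipschitz constraint and the posterior mean of the dual solution \emph{exactly}, because the WD itself may exceed the admissible error by a factor of almost $\sqrt n$.

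Several ingredients have precedents. Building a Lipschitz function scale by scale goes back to Ajtai et al.\ (1984). Linear responses through the Poisson equation were used for random matching by Ambrosio et al.\ (2019), and a stochastic control problem appears in the exact asymptotics of Armegioiu et al.\ (2026). Our decoupling lemma is a variant of the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012), combined with a second moment computation familiar from imaginary multiplicative chaos (Junnila et al., 2020). We also use affine approximation in the spirit of Dorronsoro (1985), Lipschitz truncation as in Acerbi and Fusco (1984), and Lindeberg's replacement method.

The paper is organized as follows. Section~\ref{sec:main} states the risk bounds and reduces them to a Poisson model with bounded intensities. In Section~\ref{sec:post} we decouple the posterior distribution. Section~\ref{sec:tree} contains the transfer of dual solutions, and Section~\ref{sec:appl} gives confidence statements for images. Two analytic lemmas are proved in Appendix~\ref{sec:app}.

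\section{Risk Bounds}\label{sec:main}

\subsection{Wasserstein distance on regular grids}

Let $\calX_L$ be the set of centres of the $4^L$ dyadic squares of generation $L$, that is, of side $2^{-L}$, in $[0,1]^2$. For $\calX\subset[0,1]^2$ let $\calP(\calX)$ be the set of Borel probability measures on $\calX$. The minimax risk is
\[
\mathcal R_n(\calX)=\inf_{\widehat W}\ \sup_{r,s\in\calP(\calX)}\mean\,|\widehat W-W_1(r,s)|,
\]
where $\widehat W$ is based on two independent i.i.d.\ samples of size $n$ from $r$ and $s$.

In the proofs we work on the torus $\T=\R^2/\Z^2$ and identify functions on $\T$ with periodic functions on $\R^2$. For a finite signed measure $\mu$ put
\[
\KR{\mu}=\max\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz},\ \int_\T f\,dx=0\Big\}.
\]
For probability measures on $[0,\frac12]^2$ we have $\KR{r-s}=W_1(r,s)$. We write $|Q|$ for the area of $Q$, and $C$ for absolute constants that may change from line to line.

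\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}
\item[a)] \textbf{(Regular grids)} For all $L\ge1$ and $n\ge4^L$,
\[
\mathcal R_n(\calX_L)\le C\,\frac{L^{1/2-c}}{\sqrt n}.
\]
\item[b)] \textbf{(Arbitrary measures)} For all $n\ge2$,
\[
\mathcal R_n([0,1]^2)\le C\,\frac{(\log n)^{1/2-c}}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:akt}, the EWD needs at least a constant times $n(\log n)^{2c}$ observations to guarantee the accuracy in b).

\begin{rem}
The theorem does not determine the minimax rate, which lies between $n^{-1/2}$ and the bound in b). Our value of $c$ is very small, and we have not tried to optimize it. The proof bounds Bayes risks and yields no efficient algorithm.
\end{rem}

The theorem rests on the following statement, which is proved in Sections~\ref{sec:post} and~\ref{sec:tree}.

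\begin{prop}\label{prop:core}
There are absolute constants $c_0,C,L_0>0$ with the following property. Let $L\ge L_0$, let $n\ge4^L$ be real, and let $\kappa$ be a known finite signed measure on $\T$. Let $\theta^+,\theta^-\ge0$ be unknown functions, constant on the dyadic squares of generation $L$, with $\theta^++\theta^-\le1$. Put $\theta=\theta^+-\theta^-$. From independent Poisson processes with intensities $n\theta^+$ and $n\theta^-$ one can estimate $\KR{\theta\,dx+\kappa}$ with expected error at most $CL^{1/2-c_0}n^{-1/2}$, uniformly in $\theta^\pm$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part b) follows from a) by rounding to $\calX_L$ with $L=\lfloor\log_4n\rfloor$, which changes the WD by at most $Cn^{-1/2}$.

For a), shrink the square to $[0,\frac12]^2\subset\T$, so that the pixels have generation $L+1$. Up to an event of probability $e^{-n/C}$, the data yield three independent pairs of Poisson processes with intensities $n'r$ and $n's$, where $n'=n/6$. We clip the final estimate to $[0,1]$, so events of probability $O(1/n)$ do not matter.

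\emph{1. A local plug-in bound.} Let $\hat r$ be one of these processes divided by $n'$, and put $\mu=\hat r-r$. For a dyadic square $Q$ of generation $j\le L+1$ let $\mu^Q$ be the mass $\mu(Q)$ spread uniformly over $Q$. Then
\begin{equation}\label{eq:local}
\mean\KR{\mu|_Q-\mu^Q}\le C\sqrt{|Q|\,r(Q)\,(L+2-j)/n}.
\end{equation}
Indeed, spreading each atom over its pixel costs at most $2^{-L}\sum_{x\in Q}\sqrt{r_x/n'}\le C\sqrt{|Q|r(Q)/n}$ in expectation. Afterwards, bound the seminorm by $|Q|^{1/2}$ times the Hilbert norm dual to $\|\nabla f\|_{L^2(Q)}$. The averages of $f$ over the pixel at $x$ and over $Q$ differ by at most
\[
C\int_Q\frac{|\nabla f(y)|}{|x-y|+2^{-L}}\,dy\le C\sqrt{L+2-j}\,\|\nabla f\|_{L^2(Q)}.
\]
As the pixel counts are independent, \eqref{eq:local} follows. With $Q=\T$ this proves a) for bounded $L$, so let $L$ be large.

\emph{2. A partition with bounded densities.} Put $L'=\lfloor L-\sqrt L\rfloor$ and $D=L^{c_0}$. Let $\hat\nu$ estimate $\nu=r+s$ from the first pair. By Bernstein's inequality, outside an event of probability $C4^{L'}\exp(-n4^{-L'}/C)\le C/n$, all dyadic squares of generation at most $L'$ satisfy
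\[
|\hat\nu(Q)-\nu(Q)|\le(\nu(Q)+|Q|)/2.
\]
Partition $\T$ into the maximal such squares with $\hat\nu(Q)>D|Q|$ and the remaining squares of generation $L'$. Those of the first kind have total area at most $4/D$, and all satisfy $\nu(Q)\le9D|Q|$. Let $A$ be the operator that spreads a measure uniformly within each square of the partition.

\emph{3. The estimator.} From the second pair form $\kappa=(I-A)(\hat r-\hat s)$. By \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
\mean\KR{\kappa-(I-A)(r-s)}\le C\big(\sqrt{L/D}+L^{1/4}\big)/\sqrt n.
\]
Move each point of the third pair to a uniform position in its square. Proposition~\ref{prop:core}, with generation $L'$, densities $Ar/(9D)$ and $As/(9D)$, and sample size $9Dn'$, gives an estimate of $\KR{A(r-s)+\kappa}$ with error $C\sqrt D\,L^{1/2-c_0}/\sqrt n$. This proves a) with $c=\min(c_0/2,1/4)$.
\end{proof}

\section{Decoupling of the Posterior Distribution}\label{sec:post}

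\subsection{The Bayes risk}

We fix a large absolute constant $K$, then a small $c_0$, and let $L$ be large. Put
\begin{gather*}
\eta=L^{-c_0},\qquad\delta=\eta^8,\qquad\beta=\delta^8,\qquad\alpha=\beta^2,\qquad\Lambda=\alpha^{-10},\\
M=\lceil\Lambda^K\rceil,\qquad\lambda=M^{-2/5},\qquad\eps=M^{-2}.
\end{gather*}
Exponents written as $C$ do not depend on $K$ or $c_0$, and $K$ is chosen such that each factor $\Lambda^C$ below is at most $M^{1/100}$. A quantity is \emph{negligible} if, for any prescribed $A$, it is $O(\eps^A)$ once $c_0$ is small enough. Fixed negative powers of $L$ are negligible, and multiplication by a fixed power of $1/\eps$ preserves negligibility. We use this finitely many times, so one choice of $c_0$ suffices.

In Proposition~\ref{prop:core} the parameter set is compact, the functional is continuous, and the law of the data is continuous in total variation. By the minimax theorem (Le Cam, 1986, Ch.~2), the minimax risk is the supremum of the Bayes risks over finitely supported priors. Fix such a prior, with support $\Omega$.

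Let $T=\lceil L^{1/3}\rceil$. Split the data by thinning into a sample $\Pi_0$ of intensity factor $n/2$ and samples $\Pi_1,\dots,\Pi_T$ of intensity factor $n/(2T)$. Each point carries the sign of the process it comes from. Let $\calF_t$ be generated by $\Pi_0,\dots,\Pi_t$, and choose $t$ uniformly from $\{0,\dots,T-1\}$. Let $P$ be the posterior given $\calF_t$, with expectation $E$. It depends only on pixel counts, so the choices made below raise no questions of measurability. Put
\[
\sigma=\sqrt{n/L}\,(\theta-E\theta),\qquad h=\sqrt{n/L}\,\KR{\theta+\kappa}=\KR{\sigma+\kappa_0},
\]
where $\kappa_0$ is a function of the data. Write $P=(P_++P_-)/2$, where $P_+$ and $P_-$ are probability measures under which $h$ is at least, respectively at most, its posterior median. The posterior risk of this median is $(E_+h-E_-h)/2$. Hence it suffices to prove
\begin{equation}\label{eq:goal}
\mean\,(E_+h-E_-h)\le C\eta.
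\end{equation}

\subsection{Linear responses}

Let $\tau=\lfloor L/(M+1)\rfloor$ and choose $k_0$ uniformly from $\{1,\dots,\tau\}$, independently of everything else. Put $k_m=k_0+m\tau$ and $\ell_m=2^{-k_m}$. The dyadic squares of side $\ell_m$, $0\le m\le M$, are the \emph{cells of level $m$}. The \emph{children} $q$ of a cell $Q$ are the cells of the next level inside it, and $\av_q$ is the average over them.

We write $\EE$ for the average over the data, $t$, $k_0$, the posterior variables and a uniform point $x\in\T$, and $\|\cdot\|_p$ for the corresponding norms. Under $\EE$, the letters $Q$ and $q$ denote the cells of levels $m$ and $m+1$ that contain $x$. Since $P_\pm\le2P$, moment bounds under $P$ carry over to $P_\pm$.

Let $\calH$ consist of $I$ and all symmetric $2\times2$ matrices with entries in $(\eta/10)\Z$ and eigenvalues in $[\eta,2\Lambda]$. Then $\#\calH\le\Lambda^4$, and
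\begin{equation}\label{eq:net}
\text{for }0\preceq H_0\preceq\Lambda I\text{ there is }H\in\calH\text{ with }\eta I\preceq H-H_0\preceq2\eta I.
\end{equation}
Let $u^H$ solve $-\operatorname{div}(H\nabla u^H)=\sigma-\int\sigma$ and put $X=\nabla u^I$. Thus $\int f\sigma=\int\nabla f\cdot X$ whenever $\int f=0$. Fix a smooth radial $\varphi:\R^2\to[0,1]$ that equals $1$ for $|k|\le\frac12$ and $0$ for $|k|\ge1$. Let $u_m^H$ arise from $u^H$ by the Fourier multiplier $\varphi(\ell_{m+1}k)-\varphi(\ell_mk)$. For a child $q$ of a cell $Q$ of level $m$ define
\[
X_m^H=\nabla u_m^H,\qquad Y_q^H=\frac1{|q|}\int_qX_m^H-\frac1{|Q|}\int_QX_m^H,\qquad Y_q=Y_q^I.
\]
Note that $EY_q^H=0$ and $\av_qY_q^H=0$. Let $Y(x)$ be the sum of $Y_q$ over the cells $q\ni x$ of levels $1,\dots,M$. With $\calM$ the Hardy--Littlewood maximal operator, call $q$ \emph{quiet} if, throughout $q$ and for all $H\in\calH$,
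\[
|u_m^H|\le\eps^3\ell_m,\qquad|X_m^H-Y_q^H|\le\eps^3,\qquad\calM|X_m^H|\le\lambda.
\]

\begin{lem}\label{lem:fields}
Let $H\in\calH$ and $m<M$.
\begin{enumerate}
\item[a)] For each $2\le p<\infty$, $\|X_m^H-Y_q^H\|_p$ is negligible and
\[
\|H^{1/2}Y_q^H\|_p\le C_pM^{-1/2}(\det H)^{-1/4}.
\]
\item[b)] $\|X-Y\|_2\le CM^{-1/2}$ and $\|Y\|_4\le C$.
\item[c)] The following two quantities have negligible mean, the supremum being over 2-Lipschitz functions $\psi$:
\[
\sup_\psi\Big|\av_q\,(Y_q-HY_q^H)\cdot\frac1{|q|}\int_q\nabla\psi\Big|,\qquad\big|\av_q\,(Y_q-HY_q^H)\cdot Y_q^H\big|.
\]
\item[d)] Outside an event of negligible probability, $q$ is quiet and $|HY_q^H|\le M^{-9/20}$ for all $H\in\calH$.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{sec:appfields}. It also shows that $X_m^H=K^H_m*\sigma$, where
\begin{equation}\label{eq:kernel}
|K_m^H(z)|\le\Lambda^C|z|^{-1}(1+|z|/\ell_m)^{-2}.
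\end{equation}

\subsection{Decoupling}

The next lemma says that conditioning on an event of moderate probability hardly changes the law of $Y_q^H$ for most children $q$. The event may depend on the data.

\begin{lem}\label{lem:pin}
For each cell $Q$ of level $m<M$ and each $H\in\calH$, the quantity
\[
\sup_{v:\Omega\to[0,1]}\ \av_q\ \sup_F\big|\Cov_P\big(v,F(Y_q^H)\big)\big|
\]
has negligible mean. Here $F$ ranges over the locally Lipschitz functions on $\R^2$ with $|\nabla F(y)|\le1+|y|$.
\end{lem}

\begin{proof}
Put $R=L^{1/18}$ and $k_x=\sqrt{n/L}\,K_m^H(x-\cdot)$. Consider
\[
\Psi(x,\vartheta)=\exp\Big(i\vartheta\cdot\int k_x\theta\Big),\qquad x\in Q,\ |\vartheta|\le R,
\]
as a unit vector of $L^2$ for the uniform distribution of $(x,\vartheta)$. Let $n_1=n/(2T)$, and let $x_j$ and $s_j$ be the points and signs of $\Pi_{t+1}$. By the product formula for Poisson processes,
\[
\widehat\Psi(x,\vartheta)=\prod_j\big(1+is_j\,\vartheta\cdot k_x(x_j)/n_1\big)
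\]
is unbiased for $\Psi$. The covariance of its values at $(x,\vartheta)$ and $(y,\vartheta')$ has modulus
\[
\Big|\exp\Big(\frac1{n_1}\int(\vartheta\cdot k_x)(\vartheta'\cdot k_y)(\theta^++\theta^-)\Big)-1\Big|\le\Big(\frac{4\ell_m}{|x-y|}\Big)^b-1,
\]
where $b=\Lambda^CTR^2/L\le L^{-1/3}$ by \eqref{eq:kernel}. The average of this bound over $y\in Q$ is at most $Cb$. By Schur's test, the covariance operator of $\widehat\Psi$ given the parameter has norm at most $Cb$.

Let $e$ be a unit top eigenvector of the posterior covariance operator of $\Psi$. It is $\calF_t$-measurable, so $\langle\widehat\Psi,e\rangle$ estimates $\langle\Psi,e\rangle$ with mean square error at most $Cb$. Therefore, for fixed $t$,
\[
\mean\Var(\langle\Psi,e\rangle\mid\calF_t)\le Cb+\mean\big\|\mean[\Psi\mid\calF_{t+1}]-\mean[\Psi\mid\calF_t]\big\|^2.
\]
The last terms sum over $t$ to at most one. Averaging over $t$ gives
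\[
\mean\sup_v\|\Cov_P(v,\Psi)\|\le CL^{-1/6}.
\]
The same bound holds for $\exp(i\vartheta\cdot X_m^H(x))$, which differs from $\Psi$ by an $\calF_t$-measurable factor of modulus one.

Now let $F(0)=0$ and multiply $F$ by a smooth cutoff that equals one on the unit disc. By Lemma~\ref{lem:fields}~a) with large $p$, this causes a negligible error, as does replacing $Y_q^H$ by $X_m^H(x)$ for $x\in q$. Convolution with a kernel whose Fourier transform is supported in $|\vartheta|\le R$ changes the truncated function by at most $C/R$. The result has Fourier transform bounded by $C$. Fourier inversion bounds the required mean by $C/R+CR^2L^{-1/6}$ plus negligible terms.
\end{proof}

We shall apply the lemma to events $S$ on a probability space that carries a variable $\omega\sim P_\pm$. With $v=\frac12\Pr(S\mid\omega)\,dP_\pm/dP$ we have
\begin{equation}\label{eq:events}
\Pr(S)\,\big(E[F(Y_q^H(\omega))\mid S]-E_PF(Y_q^H)\big)=2\Cov_P(v,F(Y_q^H)).
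\end{equation}
Summed over at most $\eps^{-C}$ events that do not depend on the child $q$, the absolute values of these errors are negligible on average.

\section{Transfer of Dual Solutions along the Dyadic Tree}\label{sec:tree}

For each parameter in $\Omega$ choose a function $f$ that attains the maximum in $\KR{\theta+\kappa}$. Put $\bar f=E_+f$ and $g=f-\bar f$. These do not depend on $k_0$. We construct a random 1-Lipschitz function whose mean under $P_-$ is $\bar f$ and which is almost as well correlated with $\sigma$ as $f$ is under $P_+$.

\subsection{Geometry of the dual solutions}

Define
\begin{gather*}
\xi_Q=\frac1{|Q|}\int_Q\nabla g,\qquad\Delta_q=\xi_q-\xi_Q,\qquad\Gamma_Q=E_+\xi_Q\xi_Q^\top,\\
\rho(x,y)=E_+|g(x)-g(y)|.
\end{gather*}
The slopes $\xi_Q$ form a martingale in $x$ that is bounded by $2$. Hence $\sum_m\EE|\Delta_q|^2\le4$, where functions of $g$ are always averaged under $P_+$. We distinguish the following kinds of cells.

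\begin{itemize}
\item A cell $Q$ of level $m$ is \emph{flat} if $E_+\osc_{9Q}(g-\xi_Q\cdot x)\le\eps^{30}\ell_m$, where $9Q$ is the concentric square of ninefold side.
\item Cells of level $0$ are \emph{roots}. A later cell is a root if its slope differs from that of its last root ancestor by more than $\delta$ in $L^2(P_+)$. A cell is \emph{thick} if the last root $Q_0$ at or above it has $\Gamma_{Q_0}\succeq4\delta^2I$, and \emph{thin} otherwise. Thus thick cells have $\Gamma_Q\succeq\delta^2I$. For a thin cell there is a unit vector $v_Q$ with $v_Q\cdot\Gamma_Qv_Q\le9\delta^2$.
\item Let $\tilde g$ be the convolution of $g$ with a smooth even probability density of radius $\ell_{m+1}$, and put $N_Q=\one_QE_+|\nabla\tilde g-\xi_Q|$. A child $q$ of $Q$ is \emph{regular} if it is flat and $\calM N_Q\le c_1\delta^2$ on $q$. Here $c_1$ is a small absolute constant.
\end{itemize}
The step from $Q$ to $q$ is a \emph{break} if $q$ is not regular or exactly one of $Q,q$ is thick.

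\begin{lem}\label{lem:geom}
\begin{enumerate}
\item[a)] The probability that some cell containing $x$ is not flat is negligible.
\item[b)] The expected number of breaks along the cells containing $x$ is at most $C\delta^{-4}$.
\item[c)] If $Q$ is thick, of level $m$, and $x,y$ lie in regular children of $Q$, then
\[
\rho(x,y)\ge\tfrac14\delta^2|x-y|-C\eps^{30}\ell_{m+1}.
\]
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{sec:appgeom}.

\subsection{Comparison with linear responses}

Tile $[-3,3]^2$ by squares of side $\eps^3$. These and the complement of $[-3,3]^2$ are called \emph{bins}. Suppose that each cell $Q$ carries a partition $\calA_Q$ of $\Omega$ into at most $\eps^{-16}$ \emph{classes}, on each of which $\xi_Q$ stays in one bin. The partitions are specified in Section~\ref{sub:coupling}. We discard $P_+$-null points when forming classes.

For a child $q$ we split each class $a$ into \emph{groups}. Consider the sets
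\[
a\cap\{|\Delta_q|\le\lambda\}\cap\{\xi_q\in B\},\qquad B\text{ a bin}.
\]
The union of those with $P_+$-probability at least $\eps^{25}$ is one group, the \emph{core} of $a$. Every other point of $a$ is a group by itself. Writing $a$ for the class and $b$ for the group, decompose
\[
\xi_q=E_+[\xi_q\mid a]+J_q+\tilde\Delta_q,\qquad\tilde\Delta_q=\xi_q-E_+[\xi_q\mid b].
\]
Then
\begin{equation}\label{eq:jumps}
|\tilde\Delta_q|\le3\lambda,\qquad\sum_m\EE|\tilde\Delta_q|^2\le C,\qquad\sum_m\EE|J_q|\le C/\lambda.
\end{equation}
For the last bound, note that $J_q$ is centred on $a$ and constant on the core. Thus $E_+|J_q|$ is at most twice the contribution of the points outside the cores. Those with $|\Delta_q|\le\lambda$ have total probability at most $C\eps^3$. The others contribute at most $CE_+|\Delta_q|\one_{\{|\Delta_q|>\lambda\}}+C\eps^3$.

Define
\begin{align*}
\gamma_{Q,a}&=\av_qE_+[\Delta_q\cdot Y_q\mid a],&S_{Q,a}&=\av_qE_+[\tilde\Delta_q\tilde\Delta_q^\top\mid a],\\
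\gamma_Q^H&=\tr(H\Sigma_Q^H),&\Sigma_Q^H&=\av_qE\,Y_q^H(Y_q^H)^\top.
\end{align*}
By orthogonality of martingale differences,
\begin{equation}\label{eq:total}
\EE\,\nabla g\cdot Y=\sum_m\EE\gamma_{Q,a},\qquad\sum_m\EE|\gamma_{Q,a}|\le C.
\end{equation}
Write $A=A_+-A_-$ for the decomposition of a symmetric matrix into its positive and negative parts. Let $p_{Q,a}$ be a probability distribution $p$ on $\calH$ that maximizes
\begin{equation}\label{eq:program}
\sum_Hp(H)\gamma_Q^H-\frac\Lambda2\tr\Big(\sum_Hp(H)\Sigma_Q^H-S_{Q,a}\Big)_+.
\end{equation}
The next lemma shows that this random linear response gains almost as much as the true increment with hardly more covariance, and that thin cells gain little.

\begin{lem}\label{lem:resp}
We have
\begin{align}
\sum_m\EE\Big(\gamma_{Q,a}-\sum_Hp_{Q,a}(H)\gamma_Q^H\Big)_+&\le C\eta,\label{eq:gain}\\
\sum_m\EE\tr\Big(\sum_Hp_{Q,a}(H)\Sigma_Q^H-S_{Q,a}\Big)_+&\le\Lambda^{-1/2},\label{eq:excess}\\
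\sum_m\EE\,\one_{\{Q\text{ thin}\}}\gamma_{Q,a}&\le C\eta.\label{eq:thin}
\end{align}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:fields}~c) we may replace $\Delta_q\cdot Y_q$ in $\gamma_{Q,a}$ by $\Delta_q\cdot HY_q^H$, and then by $\xi_q\cdot HY_q^H$ because $\av_qY_q^H=0$. The term $E_+[\xi_q\mid a]$ contributes negligibly by \eqref{eq:events}. The term $J_q$ contributes at most $CM^{-9/20}/\lambda$ in total, by \eqref{eq:jumps} and Lemma~\ref{lem:fields}~a), d). For the remaining term use $2y\cdot Hz\le y\cdot Hy+z\cdot Hz$ and again \eqref{eq:events}. This yields numbers $r_{Q,a}\ge0$ with $\sum_m\EE r_{Q,a}\le CM^{-1/20}$ and
\begin{equation}\label{eq:young}
\gamma_{Q,a}\le\tfrac12\tr(HS_{Q,a})+\tfrac12\gamma_Q^H+r_{Q,a}\qquad\text{for all }H\in\calH.
\end{equation}
Moreover, Lemma~\ref{lem:fields}~a) with $p=32$ gives, for every fixed $\calH'\subset\calH$,
\begin{equation}\label{eq:max}
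\sum_m\EE\max_{H\in\calH'}\gamma_Q^H\le C(\#\calH')^{1/16}\max_{H\in\calH'}(\det H)^{-1/2}.
\end{equation}

Given $0\preceq H_0\preceq\Lambda I$, choose $H$ by \eqref{eq:net}. Then \eqref{eq:young} implies
\[
\gamma_Q^H-\tfrac12\tr H_0(\Sigma_Q^H-S_{Q,a})\ge\gamma_{Q,a}-r_{Q,a}-\eta\tr S_{Q,a}.
\]
By the minimax theorem in $p$ and $H_0$, the maximum of \eqref{eq:program} is at least the right-hand side. This proves \eqref{eq:gain}. Together with \eqref{eq:total} and \eqref{eq:max}, it bounds the sum in \eqref{eq:excess} by $C\Lambda^{-3/4}/\eta$.

For \eqref{eq:thin} consider $\mathsf N(\xi)=\tr(E_+\xi\xi^\top+\delta^2I)^{1/2}$. This is the nuclear norm of the map $v\mapsto(\xi\cdot v,\delta v)$, so it is convex and Lipschitz on $L^2(P_+;\R^2)$. Hence
\[
\av_q\mathsf N(E_+[\xi_q\mid a])\ge\mathsf N(\xi_Q)-C\eps^3.
\]
Since $A\mapsto\tr A^{1/2}$ is concave and groups refine classes,
\[
\mathsf N(\xi_q)-\mathsf N(E_+[\xi_q\mid a])\ge\tfrac12E_+\,\tilde\Delta_q\cdot(\Gamma_q+\delta^2I)^{-1/2}\tilde\Delta_q.
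\]
By telescoping, the right-hand sides have total mean at most $C$. Suppose that $Q$ is thin and $E_+|\Delta_q|^2\le\delta^2$. Then $v_Q\cdot\Gamma_qv_Q\le16\delta^2$, which implies $(\Gamma_q+\delta^2I)^{-1/2}\succeq v_Qv_Q^\top/(5\delta)$. The expected number of steps with $E_+|\Delta_q|^2>\delta^2$ is at most $4\delta^{-2}$. Therefore
\[
\sum_m\EE\,\one_{\{Q\text{ thin}\}}\,v_Q\cdot S_{Q,a}v_Q\le C\delta+C\lambda^2\delta^{-2}\le C\delta.
\]
Apply \eqref{eq:young} with the $H$ that \eqref{eq:net} assigns to $H_0=(\eta/\delta)v_Qv_Q^\top$. The terms $\tr(HS_{Q,a})$ sum to at most $C\eta$. These matrices belong to a fixed set of at most $C\delta^{-3}$ elements with $\det H\ge\eta^2/\delta$. By \eqref{eq:max}, the terms $\gamma_Q^H$ sum to at most $C\delta^{5/16}/\eta\le C\eta$.
\end{proof}

\subsection{A coupling of the two halves}\label{sub:coupling}

Let $\omega\sim P_-$. To each cell we attach a partner $\omega_Q\sim P_+$ in such a way that the slope of the partner follows the linear response to $\omega$. A small Gaussian vector $Z_Q$ provides the smoothing needed for a Lindeberg step. Its covariance is $\Theta_Q(\omega_Q)$, where $\Theta_Q$ maps $\Omega$ to the symmetric matrices in $\alpha^2I+\eps^3\Z^{2\times2}$. The partition $\calA_Q$ is generated by $\Theta_Q$ and the bin of $\xi_Q$. A class is \emph{live} if $|\Theta_Q-\alpha^2I|\le\alpha^2/3$ on it, in Frobenius norm.

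The construction runs down the tree and maintains two properties.
\begin{enumerate}
\item[(I1)] We have $\omega_Q\sim P_+$ and $|\Theta_Q-\alpha^2I|\le\alpha^2/2$. Given $\omega_Q$, the law of $Z_Q$ is $\calN(0,\Theta_Q(\omega_Q))$.
\item[(I2)] If $Q$ is thick, then $\omega_Q$ is independent of $(\omega,Z_Q)$ given its class.
\end{enumerate}
By (I1) there are at most $C\eps^{-15}$ classes. At level $0$ let $\Theta_Q=\alpha^2I$, and let $\omega,\omega_Q,Z_Q$ be independent. All draws below use fresh randomness.

Let $a$ be the class of $\omega_Q$. If $Q$ is thick and $a$ is live, draw $H_Q$ from $p_{Q,a}$. Otherwise put $H_Q=\infty$, with the convention $u_m^\infty=0$ and $Y_q^\infty=0$. For a child $q$ we copy $\omega_Q$, $Z_Q$ and the values of $\Theta_Q$ on $a$, unless $Q$ and $q$ are both thick and $a$ is live. In that case we take the following three steps.

\emph{1. Decouple.} Let $\nu_q^H$ be the law under $P$ of $Y_q^H\one_{\{|Y_q^H|\le\lambda\}}$ minus its mean. Conditionally on $a$, $H_Q$ and the bin of $Z_Q$, couple $Y_q^{H_Q}(\omega)$ optimally for $W_1$ with a vector $U\sim\nu_q^{H_Q}$. Draw $Z'$ from $\calN(0,\Theta_Q)$ conditioned on the bin of $Z_Q$. Given $a$, the variables $U$, $Z'$ and $\omega_Q$ are independent. Moreover $Z'\sim\calN(0,\Theta_Q)$, and $U$ is centred with $|U|\le2\lambda$. Let $\Sigma'_{q,a}$ be its covariance.

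\emph{2. Balance the covariances.} Let $b$ be the group of $\omega_Q$, and put $C_{q,b}=\Cov_{P_+}(\xi_q\mid b)$. On $b$ define $\Theta_q$ by rounding
\begin{equation}\label{eq:theta}
\Theta_Q+\Sigma'_{q,a}-C_{q,b}+\big(\av_{q'}\Sigma'_{q',a}-S_{Q,a}\big)_-
\end{equation}
upwards in the order $\preceq$ to the lattice, with error at most $C\eps^3$. Then $\Theta_q+C_{q,b}=\Theta_Q+\Sigma'_{q,a}+B$ with $0\preceq B\preceq C\lambda^2I$.

\emph{3. Exchange.} Given $b$, consider the two sums of independent terms
\[
V=Z'+U+\calN(0,B),\qquad V^*=Z_q+\tilde\Delta_q(\omega_q),
\]
where $\omega_q\sim P_+(\cdot\mid b)$ and $Z_q\sim\calN(0,\Theta_q)$. Generate $V^*$ from $V$ by a maximal coupling, and then $(\omega_q,Z_q)$ from its conditional law given $V^*$.

Finally, whenever $q$ is thick, redraw $\omega_q$ from $P_+$ conditioned on its class in $\calA_q$. Now (I1) and (I2) hold for $q$.

Let $w_Q(\omega,\cdot)$ be the density, with respect to $P_+$, of the law of $\omega_Q$ given $\omega$. It satisfies $E_-w_Q(\omega,\cdot)=1$. With expectations over the randomness just introduced, put
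\begin{align*}
z_Q&=E[Z_Q\mid\omega],&\zeta_Q&=E[\xi_Q(\omega_Q)\mid\omega]+z_Q,\\
D_q&=E[\Delta_q(\omega_Q)\mid\omega],&R_q&=E[Y_q^{H_Q}(\omega)\mid\omega].
\end{align*}
At level $0$ we have $z_Q=\zeta_Q=0$. Define $e_q$ by
\begin{equation}\label{eq:step}
\zeta_q=\zeta_Q+D_q+\one_{\{q\text{ thick}\}}R_q+e_q.
\end{equation}

\begin{lem}\label{lem:coupling}
\begin{enumerate}
\item[a)] $w_Q\le\eps^{-25}$ for all cells.
\item[b)] Outside an event of negligible probability, $|z_q|\le\beta$ and $|e_q|\le M^{-11/10}$.
\item[c)] At each level, the class of $\omega_Q$ is live with probability at least $1-\eta^4$.
\end{enumerate}
\end{lem}

\begin{proof}
a) We use induction. If $q$ is thin, then $w_q=w_Q$. If $q$ is thick, $w_q$ is constant on classes, which gives the bound on classes of probability at least $\eps^{25}$. A smaller class contains no point of a core used in Step~3, since $\Theta_q$ is constant on that core. On such a class $w_q$ is an average of values of $w_Q$.

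b) Put $\Theta=\Theta_Q-C\lambda^2I$ for a suitable $C$. Each of $V$ and $V^*$ is distributed as $\calN(0,\Theta)$ plus an independent centred vector $W$, where $W/\lambda$ is sub-Gaussian with an absolute constant. The two vectors $W$ have the same covariance. Relative to $\calN(0,\Theta)$, the density of such a sum at $v$ is
\[
E\exp\big(v\cdot\Theta^{-1}W-\tfrac12W\cdot\Theta^{-1}W\big).
\]
Expand to second order in $W$. For $|v|\le\alpha\log M$ the ratio of the two densities is $1+O((\lambda\alpha^{-1}\log M)^3)$. Thus, given $\omega$, $b$ and such a value of $V$, the maximal coupling fails with probability at most $C\alpha^{-3}M^{-6/5}\log^3M$. Values of $V$, $V^*$, $Z_Q$, $Z'$ or $Z_q$ beyond $\alpha\log M$ have negligible first moment. In particular, the bound on $z_q$ follows from Markov's inequality.

Before the final redrawing we have $\xi_q(\omega_q)+Z_q=E_+[\xi_q\mid b]+V^*$. By (I2), $E_+[\xi_q\mid b]$ and $\xi_q(\omega_Q)$ have the same conditional mean given $(\omega,a)$. So $e_q$ is the conditional mean, given $\omega$, of the sum of four errors. The first is $V^*-V$, which has just been estimated. The second is $Z'-Z_Q$ and the third is the change of slope in the redrawing. Both are at most $2\eps^3$, apart from the negligible tails. The fourth is $U-Y_q^{H_Q}(\omega)$. Its mean absolute value is negligible by Kantorovich duality, \eqref{eq:events} and Lemma~\ref{lem:fields}~a). Markov's inequality completes the proof of b).

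c) The increment in \eqref{eq:theta} has norm at most $C\lambda^2$. Its average over all children $q$ and over $b$ given $a$ is $(\av_q\Sigma'_{q,a}-S_{Q,a})_+$, which differs negligibly from the matrix in \eqref{eq:excess}. For a live class of a thick cell the increment is omitted only at breaks. Since $\Theta_Q$ is constant on $a$, expanding the square gives, at every level,
\[
\EE|\Theta_Q-\alpha^2I|^2\le C\big(M\lambda^4+\Lambda^{-1/2}+\lambda^2\delta^{-4}+M\eps^3\big)\le C\alpha^5.
\]
By Chebyshev's inequality a class fails to be live with probability at most $C\alpha\le\eta^4$.
\end{proof}

\subsection{Construction of a feasible dual solution}

Say that $\omega$ \emph{fails} at a cell $q$ of positive level if $q$ is not quiet for $\omega$, or if one of the bounds in Lemma~\ref{lem:coupling}~b) is violated. Consider the chain formed by a cell and its ancestors. The cell is \emph{admissible} if this chain has at most $\delta^{-5}$ breaks, all its members are flat, and each member of a level $m+1\ge1$
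\begin{itemize}
\item has distance at least $\eps\ell_m$ from the boundary of its parent, and
\item has failure probability at most $\eps^{30}$ under $P_-$.
\end{itemize}
Admissibility does not depend on $\omega$. Call $(x,\omega)$ \emph{good} if the cell of level $M$ containing $x$ is admissible and $\omega$ fails nowhere on its chain. Lemmas~\ref{lem:fields}~d), \ref{lem:geom} and \ref{lem:coupling}~b), together with Markov's inequality, give
\begin{equation}\label{eq:good}
\Pr\big((x,\omega)\text{ is not good}\big)\le C\delta+CM\eps\le C\delta.
\end{equation}

\begin{lem}\label{lem:glue}
There are 3-Lipschitz functions $\Phi=\Phi_\omega$ on $\T$ with the following properties.
\begin{enumerate}
\item[a)] For every $\omega$, the function $f^*=\bar f+(1-\eta)(\Phi-E_-\Phi)$ is 1-Lipschitz.
\item[b)] If $(x,\omega)$ is good and $q\ni x$ has level $M$, the average of $\nabla\Phi$ over $q$ is within $C\eta$ of $\zeta_q$.
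\end{enumerate}
\end{lem}

\begin{proof}
\emph{1. The slack of $\bar f$.} For $e\in\R^2$ let
\[
|e|_x=\inf\{A>0:\ |\nabla\bar f(x)\pm e/A|\le1\}.
\]
This gauge is symmetric and convex, and $|e|\le|e|_x$. Since $E_+g=0$ and $\bar f+g$ is 1-Lipschitz,
\[
\rho(x,y)=2E_+\big(\pm(g(x)-g(y))\big)_+\le2\big(|x-y|\mp(\bar f(x)-\bar f(y))\big).
\]
Hence a function $\psi$ that is $A$-Lipschitz for $\rho$ on a cell satisfies $|\nabla\psi|_x\le2A$ almost everywhere on that cell.

Let $Q$ be thick and flat, of level $m$ and with centre $x_Q$. The map
\[
\iota_Q(x)=\Gamma_Q^{-1}E_+\big[\xi_Q\,(g(x)-g(x_Q))\big]
\]
is $2\delta^{-2}$-Lipschitz for $\rho$, and on $Q$ it is within $\eps^{29}\ell_m$ of $x-x_Q$. Composing it with an ordinary cutoff gives $\chi_Q:Q\to[0,1]$ that vanishes near $\partial Q$, equals one at distance at least $\eps\ell_m$ from $\partial Q$, and satisfies $|\nabla\chi_Q|_x\le C\delta^{-2}/(\eps\ell_m)$. It does not depend on $\omega$.

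\emph{2. Realizing the response.} Fix $\omega$, and let $Q$ be as above with $|z_Q|\le\beta$. Put
\[
\phi(x)=z_Q\cdot(x-x_Q)+E[u_m^{H_Q}(x)\mid\omega],
\]
where the responses are those of $\omega$. Let $S$ be the union of the regular quiet children of $Q$. By the pointwise inequality \eqref{eq:pointwise} of the appendix, $\phi$ is $C\beta$-Lipschitz on $S$. By Lemma~\ref{lem:geom}~c), with $A=C\beta\delta^{-2}$,
\[
|\phi(x)-\phi(y)|\le A\rho(x,y)+\eps^{29}\ell_{m+1}\qquad(x,y\in S).
\]
Let $\psi_Q$ be the McShane extension $\inf_{y\in S}(\phi(y)+A\rho(\cdot,y))$, clipped to lie between $z_Q\cdot\iota_Q\pm3\eps^3\ell_m$. The clipping is inactive on $S$. If $S$ is empty or $m=M$, put $\psi_Q=z_Q\cdot\iota_Q$.

Say that a function \emph{has slope $v$} on a cell if it differs from $v\cdot x$ by a function of oscillation at most $C\eps^3$ times the side. Then $|\nabla\psi_Q|_x\le C\beta\delta^{-2}$, and $\psi_Q$ has slope $z_Q$ on $Q$ and slope $z_Q+R_q$ on each regular quiet child $q$.

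Put $G_Q=E_+[w_Q(\omega,\cdot)\,g]$ for every cell $Q$. By Lemma~\ref{lem:coupling}~a), $G_Q$ has slope $E[\xi_{Q'}(\omega_Q)\mid\omega]$ on every flat cell $Q'$.

\emph{3. Gluing.} Start from $\Phi=0$. In order of increasing level, process all thick admissible cells $q$ on whose chain $\omega$ does not fail. Processing $q$ replaces $\Phi$ on $q$ by
\begin{equation}\label{eq:glue}
(1-\chi_q)\Phi+\chi_q(G_q+\psi_q+F_q),
\end{equation}
where $F_q$ is defined as follows. At level $0$ put $F_q=0$. Otherwise let $Q$ be the parent of $q$ and $Q^-$ its last thick proper ancestor. By admissibility, before $q$ is processed we have $\Phi=G_{Q^-}+\psi_{Q^-}+F_{Q^-}$ on $q$. If $Q^-$ does not exist, all three terms are zero and we put $w_{Q^-}=1$. In either case $G_{Q^-}=G_Q$, because thin cells copy their partners. Set
\[
F_q=\text{const}+\begin{cases}F_Q-e_q\cdot\iota_q&\text{if there is no break at }q,\\ F_{Q^-}+\psi_{Q^-}-(e_q+z_Q+R_q)\cdot\iota_q&\text{if there is a break at }q.\end{cases}
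\]
By \eqref{eq:step} and Step~2, the function $G_q+\psi_q+F_q-\Phi$ has slope zero on $q$ in both cases. Choose the constant such that it is bounded by $C\eps^3$ times the side of $q$. Since $|R_q|\le2\lambda$ on quiet cells, summation along the chain gives
\[
|\nabla F_q|_x\le C\delta^{-2}\big(\beta\delta^{-5}+M^{-1/10}\big)\le C\delta.
\]

Let $q$ be the last processed cell containing $x$. In the gradient of \eqref{eq:glue}, the term with $\nabla\chi_q$ has gauge at most $C\delta^{-2}\eps^2$. Thus, almost everywhere,
\begin{equation}\label{eq:gradient}
\nabla\Phi(x)=E_+[W_x\nabla g(x)]+e,\qquad|e|_x\le\eta/4,
\end{equation}
where $W_x=\chi_q(x)w_q+(1-\chi_q(x))w_{Q^-}$. If no cell containing $x$ is processed, this holds with $W_x=1$. As $W_x$ is a probability density, $\Phi$ is 3-Lipschitz. On a cell $q$ as in b) we have $W_x=w_q$ outside a fraction $4\eps$ of its area, and $|z_q|\le\beta$. This proves b).

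\emph{4. Feasibility.} Fix $x$. Except with $P_-$-probability at most $M\eps^{30}$, all thick admissible cells containing $x$ are processed. In that case $W_x$ is a fixed convex combination of densities $w_Q$, and each of these has $E_-$-mean one. Since $W_x\le\eps^{-25}$ in all cases, we get $E_-W_x\le1+M\eps^5\le1+\eta/2$. Consequently
\[
\widetilde W=1+(1-\eta)(W_x-E_-W_x)
\]
satisfies $\widetilde W\ge\eta/2$ and $E_+\widetilde W=1$. By \eqref{eq:gradient}, for some $e'$ with $|e'|_x\le\eta/2$,
\[
\nabla f^*(x)=E_+\big[(\widetilde W-\tfrac\eta2)\nabla f(x)\big]+\tfrac\eta2\big(\nabla\bar f(x)+2e'/\eta\big).
\]
This is a convex combination of points of the unit disc, which proves a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

Normalize $\Phi$ by $\int\Phi=0$. Then $f^*$ is a feasible dual solution and $E_-f^*=\bar f=E_+f$. The terms with $\kappa_0$ therefore cancel, and
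\[
E_+h-E_-h\le E_+\int\nabla f\cdot X-E_-\int\nabla f^*\cdot X.
\]
By Lemma~\ref{lem:fields}~b) we may replace $X$ by $Y$. By Lemma~\ref{lem:pin} the fields $E_\pm Y$ are negligible in $L^1$, so $\bar f$ and $E_-\Phi$ may be dropped. With \eqref{eq:total} we obtain
\begin{equation}\label{eq:final}
\mean(E_+h-E_-h)\le\sum_m\EE\gamma_{Q,a}-\EE\,\nabla\Phi\cdot Y(\omega)+C\eta.
\end{equation}

Put $\zeta^*(x)=\sum_m(D_q+R_q)$, where $q\ni x$. The summands are martingale differences in $x$. Jensen's inequality gives $\sum_m\EE|D_q|^2\le4$. Together with \eqref{eq:events}, \eqref{eq:excess} and \eqref{eq:jumps} it also gives $\sum_m\EE|R_q|^2\le C$. Hence $\|\zeta^*\|_2\le C$.

For good $(x,\omega)$, equation \eqref{eq:step} shows that $\zeta^*(x)$ is within $2\lambda\delta^{-5}+M^{-1/10}\le\eta$ of $\zeta_q$ at level $M$. The field $Y$ is constant on the cells of that level. We use Lemma~\ref{lem:glue}~b) on the good set. On its complement we use H\"older's inequality with \eqref{eq:good} and $\|Y\|_4\le C$. This gives
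\[
\EE\,\nabla\Phi\cdot Y(\omega)\ge\EE\,\zeta^*\cdot Y(\omega)-C\eta=\sum_m\EE\,(D_q+R_q)\cdot Y_q(\omega)-C\eta.
\]

The partner $\omega_Q$ is independent of $\omega$ given its class at the last thick cell at or above $Q$. If there is no such cell, it is independent of $\omega$. Since $EY_q=0$, \eqref{eq:events} shows that the terms with $D_q$ are negligible. By Lemma~\ref{lem:fields}~c) and \eqref{eq:events}, the terms with $R_q$ equal, up to a negligible error,
\[
\sum_m\EE\,\one_{\{Q\text{ thick},\,a\text{ live}\}}\sum_Hp_{Q,a}(H)\gamma_Q^H.
\]
By \eqref{eq:gain}, replacing the inner sum by $\gamma_{Q,a}$ increases this by at most $C\eta$. By \eqref{eq:thin}, so does adding the thin cells. Finally, by Lemma~\ref{lem:coupling}~c), the classes that are not live contribute at most
\[
C\eta\sum_m\|\Delta_q\|_2\|Y_q\|_4\le C\eta.
\]
Thus $\EE\,\nabla\Phi\cdot Y(\omega)\ge\sum_m\EE\gamma_{Q,a}-C\eta$. Together with \eqref{eq:final} this proves \eqref{eq:goal}. \qed

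\section{Application: Confidence Statements for Images}\label{sec:appl}

To certify that two images are close, for instance after a drift correction, one needs an upper confidence bound for their distance. Failure to reject $r=s$ does not provide one. Markov's inequality turns Theorem~\ref{thm:main} into such a bound.

\begin{cor}
Let $\alpha_0\in(0,1)$. In either setting of Theorem~\ref{thm:main}, let $b_n$ be the stated bound and $\widehat W$ an estimator with maximal risk at most $2b_n$. Then the interval $\widehat W\pm2b_n/\alpha_0$ contains $W_1(r,s)$ with probability at least $1-\alpha_0$, for all $r$ and $s$ in that setting.
\end{cor}

The coverage holds in finite samples and requires no distinction between $r=s$ and $r\ne s$. For arbitrary measures on the square and a fixed level, the length is $O(n^{-1/2}(\log n)^{1/2-c})$. In contrast, by the theorem of Ajtai et al.\ (1984), a uniformly valid interval of deterministic length centred at the EWD must have length at least of order $\sqrt{\log n/n}$.

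\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86.

Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica} 4.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173.

Armegioiu, V., Goldman, M., Grotto, F. and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

Bobkov, S. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31.

Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. \emph{Theory Comput. Syst.} 48.

Dorronsoro, J. R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95.

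Haj{\l}asz, P. (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64.

Junnila, J., Saksman, E. and Webb, C. (2020). Imaginary multiplicative chaos: Moments, regularity and connections to the Ising model. \emph{Ann. Appl. Probab.} 30.

Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory.} Springer.

Lee, B., Kim, I. and Park, C. (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.

Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34.

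Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA.}

Rubner, Y., Tomasi, C. and Guibas, L. (2000). The earth mover's distance as a metric for image retrieval. \emph{Int. J. Comput. Vis.} 40.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80.

Talagrand, M. (1992). The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures. In \emph{Probability in Banach Spaces 8.} Birkh\"auser.

Tameling, C., Sommerfeld, M. and Munk, A. (2019). Empirical optimal transport on countable metric spaces: Distributional limits and statistical applications. \emph{Ann. Appl. Probab.} 29.

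Valiant, G. and Valiant, P. (2011). The power of linear estimators. \emph{Proc. FOCS.}

Wang, S., Cai, T. T. and Li, H. (2021). Optimal estimation of Wasserstein distance on a tree with an application to microbiome studies. \emph{J. Amer. Statist. Assoc.} 116.

\endgroup

\appendix
\section{Proofs}\label{sec:app}

We use two standard facts about the maximal operator, besides its boundedness on $L^p$ for $p>1$. First, a $C^1$ function $\psi$ on a square $Q$ satisfies
\begin{equation}\label{eq:pointwise}
|\psi(x)-\psi(y)|\le C|x-y|\big(\calM(\one_Q|\nabla\psi|)(x)+\calM(\one_Q|\nabla\psi|)(y)\big)
\end{equation}
for $x,y\in Q$, see Haj{\l}asz (1996). By applying linear functionals, this extends to functions with values in a normed space. Second, let $q$ be a square and $N\ge0$ a function with $\sup_{3q}N\le\inf_qN+a$. Treating radii below and above the side of $q$ separately gives
\begin{equation}\label{eq:harnack}
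\sup_q\calM N\le C\inf_q\calM N+a.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fields}}\label{sec:appfields}

Let $k$ be a fixed bounded function. The signed sum of $2k/n$ over $\Pi_0$ is an $\calF_t$-measurable unbiased estimator of $\int k\theta$. Conditional expectation is a contraction of $L^p$, so the error of the posterior mean is at most twice the error of this estimator. Bernstein's inequality for Poisson integrals and $n\ge4^L$ give
\begin{equation}\label{eq:moment}
\Big\|\int k\sigma\Big\|_p\le C_pL^{-1/2}\big(\|k\|_{L^2}+2^{-L}\|k\|_{L^\infty}\big).
\end{equation}

Split the multiplier that maps $\sigma$ to $u_m^H$ into dyadic pieces with indices $k_m\le j<k_{m+1}\le L$. The $j$-th piece has the form $4^{-j}\mu(2^{-j}\cdot)$. Here $\mu$ is smooth and supported in an annulus, and its derivatives up to any fixed order are at most $\Lambda^C$. By Poisson summation the kernel $K_{(j)}$ of this piece satisfies
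\[
|\nabla^iK_{(j)}(z)|\le\Lambda^C2^{ij}(1+2^j|z|)^{-3},\qquad0\le i\le3.
\]
Summation over $j$ gives \eqref{eq:kernel}. Together with \eqref{eq:moment} it gives, for each fixed $x$,
\begin{equation}\label{eq:derivs}
\ell_m^{-1}\|u_m^H(x)\|_p+\ell_{m+1}\|\nabla^2u_m^H(x)\|_p+\ell_{m+1}^2\|\nabla^3u_m^H(x)\|_p\le C_p\Lambda^CL^{-1/2}.
\end{equation}

a) The average of $X_m^H$ over $Q$ is a boundary integral of $u_m^H$, and the variation of $X_m^H$ on $q$ is controlled by $\nabla^2u_m^H$. So \eqref{eq:derivs} gives $\|X_m^H-Y_q^H\|_p\le C_p\Lambda^CL^{-1/2}$. By Parseval's identity and comparison with an integral,
\[
\|H^{1/2}K_m^H\|_{L^2}^2\le\sum_{1/(2\ell_m)\le|k|\le1/\ell_{m+1}}\frac1{k\cdot Hk}\le\frac{C\tau}{\sqrt{\det H}}+\Lambda^C.
\]
The moment bound now follows from \eqref{eq:moment} and $\tau/L\le1/M$.

b) The kernel of $\sum_mX_m^I$ has $L^2$ norm at most $C\sqrt L$ and supremum at most $C2^L$. Hence $\|Y\|_4\le C$ by \eqref{eq:moment} and a). The frequencies of $X-\sum_mX_m^I$ below $2^L$ occupy at most $C\tau$ dyadic annuli, and each annulus contributes at most $C/L$ to the squared norm. The higher frequencies contribute at most $4^{-L}\EE\sigma^2$. This is at most $C/L$ by \eqref{eq:moment}, because $\sigma$ is constant on pixels.

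c) The field $X_m^I-HX_m^H$ is divergence free and has mean zero. It therefore equals $\nabla^\perp v$, where $v$ arises from $\sigma$ by a multiplier of the same kind as $u_m^H$. In particular $\|v(x)\|_2\le\Lambda^CL^{-1/2}\ell_m$. For Lipschitz $\psi$,
\[
\Big|\frac1{|Q|}\int_Q\nabla\psi\cdot\nabla^\perp v\Big|\le\ell_m^{-2}\int_{\partial Q}|v|\,|\partial_{\mathrm{tan}}\psi|.
\]
The right-hand side has negligible mean, both uniformly over 2-Lipschitz $\psi$ and, by the Cauchy--Schwarz inequality, for $\psi=u_m^H$. By a) we may replace the fields $X$ by the fields $Y$.

d) Apply the embedding $W^{2,2}\subset L^\infty$ on $3q$ to $X_m^H-Y_q^H$. By \eqref{eq:derivs}, $\sup_{3q}|X_m^H-Y_q^H|$ has negligible mean. So does $\sup_q|u_m^H|/\ell_m$, because $\ell_{m+1}/\ell_m=2^{-\tau}$. By a) and the maximal theorem, $|HY_q^H|$ and $\calM|X_m^H|$ have $L^p$ norms at most $C_p\Lambda^CM^{-1/2}$. Markov's inequality with large $p$, \eqref{eq:harnack} and a union bound over $\calH$ complete the proof. \qed

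\subsection{Proof of Lemma~\ref{lem:geom}}\label{sec:appgeom}

a) Put $\varrho=\tau^{-1/4}$, and let $g_k$ be the mollification of $g$ at radius $\varrho2^{-k}$. Then $|g-g_k|\le2\varrho2^{-k}$, and Parseval's identity gives
\[
\sum_k4^{-k}\int_\T|\nabla^2g_k|^2\le C\varrho^{-2}\int_\T|\nabla g|^2\le C\varrho^{-2}.
\]
By the Sobolev--Poincar\'e inequality, $g$ is within $\ell_mb_Q$ of an affine function on $9Q$, where
\[
b_Q=2\varrho+C\ell_m\Big(\frac1{|Q|}\int_{9Q}|\nabla^2g_{k_m}|^2\Big)^{1/2}.
\]
The slope of this affine function is within $Cb_Q$ of $\xi_Q$. The index $k_m$ is uniform on $\tau$ values and independent of $g$, so
\[
\EE b_Q\le C(\varrho+\varrho^{-1}\tau^{-1/2})\le C\tau^{-1/4}.
\]
This is negligible, and Markov's inequality proves a).

b) The slopes form a martingale with values in the Hilbert space $L^2(P_+;\R^2)$. Its increments between successive roots are orthogonal, so the expected number of roots of positive level is at most $4\delta^{-2}$. Only at a root can a chain change between thick and thin.

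Let $q$ be flat. An even mollifier reproduces affine functions, so on $3q$
\begin{equation}\label{eq:mollify}
E_+|g-\tilde g|\le C\eps^{30}\ell_{m+1},\qquad E_+|\nabla\tilde g-\xi_q|\le C\eps^{30}.
\end{equation}
Thus $N_Q=E_+|\Delta_q|+O(\eps^{30})$ on $3q\cap Q$. Since $N_Q\le4$ everywhere, a) gives $\sum_m\EE N_Q^2\le C$. If $q$ is flat but not regular, then $\calM N_Q\ge c_1\delta^2/C$ throughout $q$, by \eqref{eq:harnack}. By the maximal theorem the expected number of such cells is at most $C\delta^{-4}$.

c) Apply \eqref{eq:pointwise} to $\tilde g-\xi_Q\cdot x$, viewed as a function with values in $L^1(P_+)$. Together with \eqref{eq:mollify} this gives
\[
\rho(x,y)\ge E_+|\xi_Q\cdot(x-y)|-Cc_1\delta^2|x-y|-C\eps^{30}\ell_{m+1}.
\]
Since $|\xi_Q|\le2$ and $\Gamma_Q\succeq\delta^2I$, the first term is at least $\delta^2|x-y|/2$. The claim follows when $c_1$ is small enough. \qed

\end{document}
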